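# A DIRECT PROOF OF THE COVERAGE CERTIFICATE FOR DISTRIBUTION-INFORMED CONFORMAL RANKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rank prediction sets are issued for a whole pool of items at once, so a user needs to know what fraction of them fail. Distribution-informed Conformal Ranking (DCR) comes with a finite-sample certificate for this false coverage proportion (FCP). The existing proof of the explicit certificate recreates the calibration–test split from two independent continuous samples and applies the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, with Massart's constant, to each. We replace that construction, and the DKW inequality with it, by one induction on the pool size and one scalar inequality whose parameter has a closed form. The proof is self-contained, and it yields the full certificate with a smaller error term. We also recover the accompanying marginal and asymptotic guarantees under their original conditions.

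## 1 INTRODUCTION

When a ranking model orders candidates or search results, a set of plausible positions for each item shows how far the ordering can be trusted. Such sets are hard to calibrate if the calibration items have been compared only with one another. Their positions in the full pool are then unknown, and so are their conformal scores.

DCR addresses this by averaging each score over the positions that the item would occupy under a uniform interleaving. The paper analyzing it (Anonymous, 2027), which we call *the source*, bounds the resulting coverage error. We take its main theorem to be the FCP certificate, Theorem 4.2, including the explicit error term in its Equation (8). The certificate combines a short comparison between averaged and true scores with a bound on the calibration–test discrepancy that is uniform over thresholds. The second part carries the difficulty, and the source obtains it from Massart (1990).

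We prove the uniform bound directly for the random calibration subset. Deleting the last item of the pool gives a two-term recursion, which Bernoulli's inequality closes. The recursion has one free parameter. We choose it so that the worst threshold falls exactly where Hoeffding's elementary estimate gives the required exponent.

This note makes three contributions:

- We prove a maximal inequality for uniform subsets by induction, without a continuous embedding, a limiting argument, or a saddle-point argument.
- We deduce the FCP certificate for all sample sizes, scores, and data-dependent thresholds, and we reduce its explicit error term.
- We give complete proofs of the source's marginal bound and asymptotic corollary. The same maximal inequality replaces the further use of DKW in the corollary.

## 2 RELATED WORK

**Conformal guarantees for a test pool.** Marginal conformal coverage rests on the uniform position of a test score among the calibration scores (Vovk et al., 2005). Gazin et al. (2024) control the FCP uniformly over levels by applying DKW to two samples, and Fermanian et al. (2025) build rank envelopes on that result. DCR also appears in the preprint of Liao et al. (2026), with different guarantees; the statements proved here are those of the source. Our score comparison and marginal argument are condensed versions of the source's, and the independent-copy step in the corollary is also taken from it.

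**Proofs of the DKW inequality.** For independent observations, Dvoretzky et al. (1956) proved the uniform sub-Gaussian bound and Massart (1990) found its sharp constant. Reeve (2024) gave a much shorter proof using the reverse martingale $(1+\lambda/t)^{nH_n(t)}$, where $H_n$ is a uniform empirical CDF. His is the closest argument to ours. We borrow this function, together with the idea that convexity lets a single $\lambda$ serve every $t$. We apply the function directly to sampling without replacement, and we replace his saddle-point construction by a formula for $\lambda$ and the lemma of Hoeffding (1963). Le Boudec (2026) gives a further simplification for independent observations. We know that paper only from its abstract and claim no priority over it for the scalar step.

**Sampling without replacement.** Martingale bounds for finite-population means go back to Serfling (1974); see also Bardenet & Maillard (2015). Greene & Wellner (2015) record the identity between two-sample and finite-population discrepancies that we use. They conjecture a sharper tail bound than ours and prove it for equal group sizes. Macke et al. (2020) state a DKW inequality without replacement and sketch a reduction to the independent case. Our contribution is thus the direct proof and its use for DCR, rather than the form of the inequality.

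## 3 THE RANKING PROBLEM AND THE DCR THRESHOLD

A pool of $N=n+m$ items, with $n,m\ge1$, is split into a calibration set $\mathcal I_c$ of size $n$ and a test set $\mathcal I_t$ of size $m$. The true ranks $R_1,\dots,R_N$ form a permutation of $[N]=\{1,\dots,N\}$. Item $i$ has a real score $s_i(j)$ for each candidate rank $j$, and its true score is $S_i=s_i(R_i)$. A threshold $T$ gives the sets $C_i(T)=\{j:s_i(j)\le T\}$. Let $F_c$ and $F_t$ be the empirical CDFs of the true scores on $\mathcal I_c$ and $\mathcal I_t$. The fraction of test items missed is $\mathrm{FCP}(T)=1-F_t(T)$. We write $n\wedge m=\min(n,m)$.

**Assumption 3.1 (Uniform split).** The set $\mathcal I_c$ is a uniform $n$-subset of $[N]$, independent of the array $(R_i,s_i(1),\dots,s_i(N))_{i\in[N]}$.

This is part of the source's Assumption 3.1. Its alternative form, a fixed split of an exchangeable array, reduces to this one after the items are relabeled by an independent uniform permutation.

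Let $J_1<\dots<J_n$ be the true ranks of the calibration items, and define the relative rank $r_i$ by $R_i=J_{r_i}$. These ranks form a uniform $n$-subset of $[N]$, so $J_r$ has law

$$K_r(j)=\binom{j-1}{r-1}\binom{N-j}{n-r}\Big/\binom Nn,\qquad r\le j\le r+m.$$

**DCR.** For $\alpha\in(0,1)$, put $q=\lceil(n+1)(1-\alpha)\rceil/(n+1)\in[1-\alpha,1]$. The reference mixture and the DCR threshold are

$$G(t)=\frac1n\sum_{i\in\mathcal I_c}\sum_jK_{r_i}(j)\,\mathbb I\{s_i(j)\le t\},\qquad T_D=\min\{t:G(t)\ge q\}.$$

The minimum exists because $G$ is the CDF of a finitely supported law.

## 4 GUARANTEES FROM ONE MAXIMAL INEQUALITY

Theorems 4.2 and 4.3 and Corollary 4.4 keep their numbers from the source. All proofs are in Appendix A.

### 4.1 PREFIX COUNTS OF A UNIFORM SUBSET

**Proposition 4.1 (Maximal inequality).** *Let $X$ be a uniform $n$-subset of $[N]$. For $0\le k\le N$, put $A_k=|X\cap[k]|$ and $D_k=A_k-nk/N$. For every $y>0$,*

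$$\Pr\Big\{\max_kD_k\ge y\Big\}\le\exp\Big(-\frac{2y^2}{n\wedge m}\Big).\tag{1}$$

*The same bound holds with $-D_k$ in place of $D_k$.*

With the items ordered by score, (1) controls $F_c-F_t$. With the items ordered by true rank, it controls the latent ranks $J_r$.

### 4.2 THE FCP CERTIFICATE

Fix a deterministic $d\in\{0,\dots,m\}$. As in the source, define the defect $B_d$ and take any score modulus $\omega_d$, possibly random, as follows:

$$B_d=\frac1n\sum_{r=1}^n\sum_jK_r(j)\,\mathbb I\{|j-J_r|>d\},\qquad \omega_d\ge\max_{i\in\mathcal I_c}\max_{|u-v|\le d}|s_i(u)-s_i(v)|.$$

Put $W_d(T)=F_c(T+\omega_d)-F_c(T)$ and $\Delta_d=[q-G(T_D-\omega_d)]_+$. Let $\kappa$ be a deterministic number with $\Pr\{B_d>\kappa\}\le\delta$. For $\beta\in(0,1)$, call a deterministic number $\eta$ *admissible* if

$$\Pr\Big\{\sup_t\big(F_c(t)-F_t(t)\big)>\eta\Big\}\le\beta.$$

The source writes $e$ for this number.

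**Theorem 4.2 (FCP certificate).** *Let Assumption 3.1 hold.*

*(i) The source's explicit error term $\eta_0$ is admissible, and so is $\eta_*\le\eta_0$, where*

$$\eta_0=\min\bigg\{1,\Big(\frac1{\sqrt n}+\frac1{\sqrt m}\Big)\sqrt{\frac{\log(4/\beta)}2}\bigg\},\qquad
\eta_*=\min\bigg\{1,\Big(\frac1n+\frac1m\Big)\sqrt{\frac{(n\wedge m)\log(1/\beta)}2}\bigg\}.$$

*(ii) For every admissible $\eta$, the following hold together with probability at least $1-\delta-\beta$:*

$$\mathrm{FCP}(T)\le\min\{1,\;1-G(T-\omega_d)+\kappa+\eta\}\quad\text{for all }T\in[-\infty,\infty],\tag{2}$$

$$\mathrm{FCP}(T_D)\le\min\{1,\;\alpha+\min(\Delta_d,W_d(T_D))+\kappa+\eta\}.\tag{3}$$

Because (2) is simultaneous in $T$, it covers every random threshold, including that of the Monte Carlo variant of DCR. Scores may be tied or dependent.

### 4.3 MARGINAL AND ASYMPTOTIC COVERAGE

Let $I$ be drawn uniformly from $\mathcal I_t$ using independent randomness.

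**Theorem 4.3 (Marginal error bound).** *Let Assumption 3.1 hold, and let $\gamma,\rho\ge0$ be constants with $\Pr\{W_d(T_D)>\gamma\}\le\rho$. With $\ell=\min\{n,\max\{0,\lceil n(q-\kappa-\gamma)\rceil\}\}$,*

$$\Pr\{R_I\in C_I(T_D)\}\ge\max\{0,\;\ell/(n+1)-\delta-\rho\}.$$

For the limit $n\to\infty$, allow any sequence $m=m_n\ge1$ and use the source's radius

$$d_n=\min\Big\{m,\Big\lceil N\sqrt{2v_{n,m}\log(8n^4)}\Big\rceil\Big\},\qquad v_{n,m}=\Big(\frac mN\Big)^2\Big(\frac1{\sqrt n}+\frac1{\sqrt m}\Big)^2.$$

**Corollary 4.4 (Asymptotics).** *Under Assumption 3.1, one may take $\kappa=\delta=n^{-2}$ at $d=d_n$. Suppose that $W_{d_n}(T_D)\to0$ in probability. Then $\liminf_n\Pr\{R_I\in C_I(T_D)\}\ge1-\alpha$. When $m\to\infty$ as well, $(\mathrm{FCP}(T_D)-\alpha)_+\to0$ in probability.*

The source states this for the rank-adaptive score $s_i(j)=|j-\widehat R_i|/N$, where $\widehat R_i$ is the predicted rank and $\omega_d=d/N$.

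## 5 COMPARISON WITH THE EARLIER PROOF

**The cited inequality contains the difficulty.** Take scores $s_i(j)=U_i$, with the $U_i$ independent and uniform on $[0,1]$, and take $d=m$. Then $G=F_c$, and we may set $\omega_d=\kappa=\delta=0$. The certificate with $\eta_0$ now says that $\sup_t(F_c-F_t)\le\eta_0$ with probability at least $1-\beta$. Letting $m\to\infty$ gives

$$\Pr\Big\{\sup_{0\le t\le1}(F_c(t)-t)>x\Big\}\le4e^{-2nx^2},\qquad x>0.$$

This is the one-sided DKW inequality with its optimal exponent. Every complete proof of the explicit certificate therefore proves that inequality too, and a comparison of proofs has to count this work.

**Working on the subset removes both the reduction and the cited theorem.** Table 1 compares our argument with the source's, completed by Reeve's proof in place of Massart's longer one. A simpler proof for independent samples, such as Le Boudec's, can shorten the three middle rows. It leaves the first and last rows in place.

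Table 1: Ingredients of the calibration–test bound.

| Step | Source, completed by Reeve (2024) | This note |
|---|---|---|
| Probability model | Two auxiliary continuous samples | The calibration subset itself |
| Maximum over thresholds | Continuous-time martingale, Doob's inequality on dyadic grids, passage to the limit | Induction on $N$ |
| Choice of $\lambda$ | Saddle point from an implicit-function lemma and the intermediate value theorem | Closed form |
| Gaussian exponent | Inversion of relative entropy and a Pinsker-type inequality | $p(1-p)\le1/4$ |
| Two groups | Two DKW bounds, triangle inequality, union bound | One bound, for the smaller group |

**The direct route also improves the constant.** At $\beta=0.025$, the error term falls from $0.205$ to $0.160$ for the source's ESOL sizes $(n,m)=(200,300)$. For its Yummly sizes $(500,1000)$, it falls from $0.122$ to $0.091$. Using $\eta_*$ in the limit above replaces the factor $4$ by the sharp constant $1$.

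## 6 CONCLUSION

All the concentration needed for DCR concerns the prefix counts of a uniform subset. A two-term recursion and a scalar inequality control these counts, and the FCP certificate follows with a smaller explicit error.

**Limitations.** The simplification lies in the concentration step. The score comparison and the marginal argument were already short, and we have only condensed them. The local-mass condition is unchanged, and the certificate can still be uninformative for small samples. Proposition 4.1 gives neither Reeve's local refinements nor the bound conjectured by Greene and Wellner.

## A PROOFS

Sections A.1–A.3 form the entire proof of the main theorem. Section A.4 proves the two companion results.

### A.1 AN EXPLICIT CHOICE OF PARAMETER

**Lemma A.1.** *For every $\varepsilon>0$ there is $\lambda>0$ such that*

$$(t+\varepsilon)\log(1+\lambda/t)\ge\log(1+\lambda)+2\varepsilon^2\qquad\text{for all }t>0.\tag{4}$$

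*Proof.* On $(0,\infty)$, the function $\phi(\theta)=\theta/(e^\theta-1)$ satisfies

$$\phi''(\theta)=\frac{e^\theta(e^\theta+1)}{(e^\theta-1)^3}\big(\theta-2\tanh(\theta/2)\big)>0.$$

It is convex, positive, and tends to zero at infinity, so $\phi'<0$. Set

$$\lambda=-\varepsilon/\phi'(4\varepsilon)>0.$$

The substitution $t=\lambda/(e^\theta-1)$ turns the left side of (4) into $\lambda\phi(\theta)+\varepsilon\theta$. This convex function has derivative zero at $\theta=4\varepsilon$. It therefore suffices to check (4) at the single point $t=\lambda/(e^{4\varepsilon}-1)$.

There we repeat Hoeffding's computation. For $u\ge0$, the function $g(u)=\log(1+t(e^u-1))$ has $g(0)=0$, $g'(0)=t$, and $g''=g'(1-g')\le1/4$. Hence $g(u)\le tu+u^2/8$, and

$$\log(1+\lambda)+2\varepsilon^2=g(4\varepsilon)+2\varepsilon^2\le4\varepsilon(t+\varepsilon)=(t+\varepsilon)\log(1+\lambda/t).\qquad\square$$

### A.2 INDUCTION ON THE POOL SIZE

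*Proof of Proposition 4.1.* Fix $c,L>0$. We claim that, for all $N\ge1$ and $0\le n\le N$,

$$p_{N,n}:=\Pr\Big\{\max_{1\le k\le N}(1+c/k)^{A_k}\ge L\Big\}\le\frac{(1+c/N)^n}{L}.\tag{5}$$

This is a maximal inequality in the style of Ville (1939), and we prove it by induction on $N$.

If $(1+c/N)^n\ge L$, the claim is trivial. Otherwise the term $k=N$ is below $L$, since $A_N=n$, and this settles $N=1$. For $N\ge2$, condition on whether $N\in X$, an event of probability $n/N$. In each case $X\cap[N-1]$ is a uniform subset of $[N-1]$, of size $n-1$ or $n$ respectively. Put $z=1+c/(N-1)$. The induction hypothesis and Bernoulli's inequality, $1-nx\le(1-x)^n$ for $0\le x<1$, give

$$Lp_{N,n}\le\frac nNz^{n-1}+\Big(1-\frac nN\Big)z^n=z^n\Big(1-n\,\frac{z-1}{Nz}\Big)\le\Big(z-\frac{z-1}N\Big)^n=\Big(1+\frac cN\Big)^n.$$

This proves (5).

Now let $n,m\ge1$ and $\varepsilon=y/n$. Take $\lambda$ from Lemma A.1, and set $c=\lambda N$ and $L=(1+\lambda)^ne^{2n\varepsilon^2}$. If $D_k\ge y$, then $k\ge1$ and $A_k\ge n(t+\varepsilon)$ with $t=k/N$. By (4),

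$$(1+c/k)^{A_k}\ge(1+\lambda/t)^{n(t+\varepsilon)}\ge L.$$

So (5) gives $\Pr\{\max_kD_k\ge y\}\le e^{-2n\varepsilon^2}=e^{-2y^2/n}$.

Reversing the order of $[N]$ turns $D_k$ into $-D_{N-k}$, so $\max_kD_k$ and $\max_k(-D_k)$ have the same law. Replacing $X$ by its complement turns $D_k$ into $-D_k$ and exchanges $n$ with $m$. Both tails are therefore also at most $e^{-2y^2/m}$. $\square$

### A.3 THE CERTIFICATE

*Proof of Theorem 4.2.* (i) Condition on the array and list the items by increasing true score, breaking ties by index. The positions of the calibration items form a uniform $n$-subset of $[N]$. For each $t$, the items with $S_i\le t$ form an initial segment, of length $k$ say, and

$$F_c(t)-F_t(t)=\frac{A_k}n-\frac{k-A_k}m=\Big(\frac1n+\frac1m\Big)D_k.$$

Apply (1) with $y=\sqrt{(n\wedge m)\log(1/\beta)/2}$. Since also $F_c-F_t\le1$, the number $\eta_*$ is admissible. Comparing term by term,

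$$\Big(\frac1n+\frac1m\Big)\sqrt{n\wedge m}\le\frac1{\sqrt n}+\frac1{\sqrt m},\tag{6}$$

so $\eta_0\ge\eta_*$ is admissible too.

(ii) If $i\in\mathcal I_c$ and $s_i(j)\le t$, then either $|j-J_{r_i}|>d$ or $S_i\le t+\omega_d$. Averaging over $(i,j)$ with weights $K_{r_i}(j)/n$ gives

$$G(t)\le B_d+F_c(t+\omega_d)\qquad\text{for all }t.\tag{7}$$

Take $t=T_D-\omega_d$ and then $t=T_D$. Since $G(T_D-\omega_d)\ge q-\Delta_d$ and $G(T_D)\ge q$, we obtain

$$F_c(T_D)\ge q-B_d-\min(\Delta_d,W_d(T_D)).\tag{8}$$

With probability at least $1-\delta-\beta$, we have both $B_d\le\kappa$ and $\mathrm{FCP}(T)\le1-F_c(T)+\eta$ for all $T$. On this event, (7) at $t=T-\omega_d$ gives (2), and (8) with $q\ge1-\alpha$ gives (3). The bound $\mathrm{FCP}\le1$ is automatic. $\square$

### A.4 MARGINAL COVERAGE AND LIMITS

*Proof of Theorem 4.3.* In the list from Section A.3, let $V$ count the calibration items that precede $I$. Given the array and the set $\mathcal I_c\cup\{I\}$, each of its $n+1$ members is equally likely to be $I$. So $V$ is uniform on $\{0,\dots,n\}$, and the event

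$$\{V<\ell,\ B_d\le\kappa,\ W_d(T_D)\le\gamma\}$$

has probability at least $\ell/(n+1)-\delta-\rho$. On this event, (8) shows that the nonnegative integer $nF_c(T_D)$ is at least $\ell$, and hence exceeds $V$. Some calibration item with score at most $T_D$ therefore comes after $I$. Thus $S_I\le T_D$, which means $R_I\in C_I(T_D)$. $\square$

*Proof of Corollary 4.4.* Write $d=d_n$. If $d=m$, then $B_d=0$, because $K_r$ is supported on $[r,r+m]$. Otherwise, let $J'$ be an independent copy of $J$, so that

$$\mathbb EB_d=\frac1n\sum_{r=1}^n\Pr\{|J_r-J'_r|>d\}.$$

For the subset $\{J_1,\dots,J_n\}$ we have $D_{J_r}=r-nJ_r/N$. Hence $|J_r-J'_r|>d$ forces $\max_k|D_k|\ge nd/(2N)$ for one of the two copies. Multiplying (6) by $m/N$ and squaring gives $(n\wedge m)/n^2\le v_{n,m}$. Proposition 4.1 now yields

$$\mathbb EB_d\le4\exp\Big(-\frac{n^2d^2}{2N^2(n\wedge m)}\Big)\le4\exp\Big(-\frac{d^2}{2N^2v_{n,m}}\Big)\le\frac1{2n^4}.$$

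By Markov's inequality, $\Pr\{B_d>n^{-2}\}\le n^{-2}$.

Fix $\gamma>0$ and apply Theorem 4.3 with $\rho=\Pr\{W_{d_n}(T_D)>\gamma\}\to0$. The lower limit of the coverage is at least $1-\alpha-\gamma$, and $\gamma$ is arbitrary.

If also $m\to\infty$, fix $\beta\in(0,1)$, so that $\eta_*\to0$. By (3), with probability at least $1-n^{-2}-\beta$,

$$(\mathrm{FCP}(T_D)-\alpha)_+\le W_{d_n}(T_D)+n^{-2}+\eta_*.$$

The right side tends to zero in probability, and $\beta$ is arbitrary. $\square$
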